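\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Oc}{\mathbb{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\AQ}{\widetilde{\mathcal{Q}}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ui}{\mathbf{i}}
\newcommand{\uj}{\mathbf{j}}
\newcommand{\ul}{\mathbf{l}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}

\title{Symmetric-cone factorizations beyond quantum correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

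\begin{abstract}
The outcome probabilities of a two-party Bell experiment form a nonnegative matrix. Call a cone factorization of this matrix \emph{balanced} if, for each party, the factors of every measurement have the same sum. Balanced factorizations over nonnegative orthants describe the classical correlations, and those over positive semidefinite cones describe the quantum ones. We show that symmetric cones give strictly more. A symmetric cone produces only quantum correlations if and only if none of its summands is the exceptional cone of $3\times3$ positive semidefinite octonionic matrices. Over the exceptional cone we construct explicit correlations that are not even almost quantum, although every symmetric-cone correlation passes the first level of the Navascu\'es--Pironio--Ac\'in hierarchy. We also give a finite game that an octonionic strategy wins with certainty, while the winning probability of quantum strategies, including commuting-operator strategies, is bounded away from one. As a consequence, an explicit Gram matrix of elements of the exceptional cone lies outside the closure of the completely positive semidefinite cone. The separations rest on one observation: the signs of certain octonionic associators form a Hadamard matrix.
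\end{abstract}

\section{Introduction}

A factorization of a nonnegative matrix $X$ over a self-dual cone $\cK$ writes each entry as an inner product $X_{ij}=\la a_i,b_j\ra$ of elements of $\cK$. Such factorizations describe lifts of convex sets \cite{GPT}, and they describe the resources that two parties need in order to generate a correlation \cite{JSWZ}. Soh and Varvitsiotis \cite{SV} showed that a single multiplicative algorithm can be used to search for them over every \emph{symmetric} cone. This class contains the orthants, the second-order cones, the real, complex and quaternionic positive semidefinite (PSD) cones, and one exceptional cone built from the octonions. It is natural to ask whether this generality gives anything that PSD cones do not.

For an unconstrained factorization the gain is at most one of size. For example, a factorization over the exceptional cone can be converted into one over $27\times27$ PSD matrices by writing $\la a,y^2\ra=\la L(a)y,y\ra$, where $L(a)$ is Jordan multiplication by $a$. In a Bell experiment, however, the factors must satisfy linear constraints, and this conversion does not preserve them.

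To be precise, suppose that Alice chooses a measurement $s$ and sees an outcome $i$, while Bob chooses $t$ and sees $j$. All four indices range over finite sets, and the table of probabilities $p(ij|st)$ is called a \emph{correlation}. A \emph{balanced factorization} of $p$ over $\cK$ consists of elements $a_{si},b_{tj}\in\cK$ with
\begin{equation}\label{balanced}
p(ij|st)=\la a_{si},b_{tj}\ra,\qquad \sum_i a_{si}\ \text{independent of } s,\qquad \sum_j b_{tj}\ \text{independent of } t.
\end{equation}
We then say that $p$ is a \emph{$\cK$-correlation}. Orthants give exactly the classical correlations, and PSD cones give exactly the quantum correlations \cite{SiV}. Bell's theorem says that the second set is larger than the first. The subject of this paper is whether symmetric cones give a larger set still.

The question also has a physical reading. Symmetric cones are the state cones of the algebras that Jordan, von Neumann and Wigner proposed as a generalization of quantum mechanics \cite{JNW}, and they reappear in modern axiomatic derivations of the theory \cite{BMU}. We model a joint state of two such systems as a normalized bilinear form that is nonnegative on the product of their cones. By self-duality, the resulting correlations have balanced factorizations over each of the two cones. So we are asking whether a two-party Bell test can tell Jordan-algebraic quantum mechanics from the usual kind.

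\paragraph{Earlier work.}
Several results point to a negative answer. When both local cones are complex PSD cones, every nonnegative bilinear form gives quantum correlations \cite{Acin,BBBEW}. The same is true for second-order cones \cite{KOSW}, whose Gram matrices are completely positive semidefinite \cite{PSVW}. Real and complex quantum theory have the same two-party correlations, and the test that separates them uses a network \cite{Renou}. Janotta et al.\ \cite{JGBB} proved, for general cones, that states given by an inner product pass the first level of the Navascu\'es--Pironio--Ac\'in (NPA) hierarchy \cite{NPA}. McKague \cite{McK} obtained post-quantum correlations from quaternions, but in a different model, in which the operations of the two parties do not commute.

The exceptional algebra has no representation by operators \cite{Albert}, and it does not form Jordan-algebraic composites with nonclassical systems \cite{BGW,HO}. Commuting observables inside it cannot violate the CHSH inequality \cite{CHSHJ}. These results concern the algebra itself. A quantum simulation of one finite table has much more freedom: it need not be linear, and it may represent the same idempotent differently in different measurements. We are not aware of an earlier example of a symmetric-cone correlation that is not quantum.

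\paragraph{Contributions.}
We prove that every $\cK$-correlation is quantum if and only if the symmetric cone $\cK$ has no exceptional summand (Theorem~\ref{thm:dichotomy}). We also locate the exceptional correlations in the NPA hierarchy. Each of them arises by measuring a canonical state $\omega_\rho$, where $\rho$ is a trace-one element of the cone that plays the role of the reduced density matrix. There are three cases.
\begin{enumerate}
\item If $\rho$ is singular, all correlations of $\omega_\rho$ are quantum (Theorem~\ref{thm:upper}).
\item If $\rho$ is invertible and not a multiple of the identity, explicit sharp measurements give a correlation outside the almost quantum set of \cite{NGHA} (Theorem~\ref{thm:main}). That set is level $1+AB$ of the hierarchy. It cannot be replaced by level one, which contains all symmetric-cone correlations (Theorem~\ref{thm:upper}).
\item If $\rho$ is a multiple of the identity, all correlations obtained from sharp measurements pass level two (Theorem~\ref{thm:upper}). One of them wins, with certainty, a game that no correlation at level three can win with certainty (Theorem~\ref{thm:game}).
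\end{enumerate}
In the second case, the two octonionic systems and an independent quantum system together violate the exclusivity principle (Corollary~\ref{cor:excl}). This is an operational objection to the one algebra on the list of \cite{JNW} that has no operator model. The third case gives a Gram matrix over the exceptional cone that is not a limit of completely positive semidefinite matrices (Corollary~\ref{cor:gram}). Doubly nonnegative matrices outside that closure were known \cite{FW,LP}; the new point is that a symmetric cone produces one.

The separations are from compact convex sets, so they are witnessed by Bell inequalities and survive a small amount of noise. We do not compute the size of the violations, and we have not minimized the number of measurements.

\paragraph{Paper Organization.}
Section~2 collects background on Jordan algebras and on sets of correlations. Section~3 derives the inequality behind all our separations. Section~4 applies it to the almost quantum set and proves the complementary upper bounds. Section~5 treats the game and the Gram matrix, and concludes with the characterization of symmetric cones.

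\section{Euclidean Jordan Algebras and Correlations}

The facts on Jordan algebras and octonions quoted in this section can be found in \cite{Baez,FK}.

\medskip\noindent{\bf Symmetric cones.}
Every symmetric cone $\cK$ is the cone of squares of a Euclidean Jordan algebra $(\cJ,\circ)$ with identity $e$, and is self-dual for the inner product $\la x,y\ra=\tr(x\circ y)$. We write $L(x)y=x\circ y$ and $P(x)=2L(x)^2-L(x^2)$. Both operators are self-adjoint. The operator $P(x)$ maps $\cK$ into itself and satisfies $P(x)e=x^2$. If $x$ is invertible, then $P(x)$ is an automorphism of $\cK$ with inverse $P(x^{-1})$.

The extreme rays of $\cK$ are spanned by the primitive idempotents, which have trace one. A \emph{Jordan frame} is a family of orthogonal primitive idempotents with sum $e$. Every element is a linear combination of the members of some frame, which we call a \emph{spectral frame} of the element. If $c,c'$ are orthogonal idempotents, then $L(c)$ and $L(c')$ commute. The \emph{support} of $x\in\cK$ is the sum $g$ of its spectral idempotents with nonzero eigenvalue. Negative powers of $x$ are taken in the subalgebra $P(g)\cJ$.

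\medskip\noindent{\bf The exceptional cone.}
The octonions $\Oc$ have the orthonormal basis of \emph{units}
\[
1,\quad \ui,\quad \uj,\quad \ui\uj,\quad \ul,\quad \ui\ul,\quad \uj\ul,\quad (\ui\uj)\ul .
\]
A product of units is a unit up to sign. Any two octonions, together with their conjugates, lie in an associative subalgebra. Three units that do not lie in a common quaternion subalgebra satisfy $\alpha(\beta\gamma)=-(\alpha\beta)\gamma$.

The \emph{Albert algebra} $\cA$ consists of the $3\times3$ Hermitian matrices over $\Oc$ with $x\circ y=(xy+yx)/2$. It has dimension $27$, and its cone of squares $\cA_+$ is the \emph{exceptional cone}. Let $E_1,E_2,E_3$ be the diagonal frame. Let $X(\alpha)$, $Y(\alpha)$, $Z(\alpha)$ be the Hermitian matrices with $\alpha$ in position $(1,2)$, $(2,3)$, $(3,1)$ respectively, with $\bar\alpha$ in the transposed position, and with zeros elsewhere. We say that they lie in the \emph{blocks} $\{1,2\}$, $\{2,3\}$, $\{3,1\}$. For octonions $\alpha,\beta,\gamma$ of norm one, matrix multiplication gives $X(\alpha)^2=E_1+E_2$, similar formulas for $Y$ and $Z$, and
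\begin{equation}\label{square}
\bigl(X(\alpha)+Y(\beta)+Z(\gamma)\bigr)^2=2e+X(\overline{\beta\gamma})+Y(\overline{\gamma\alpha})+Z(\overline{\alpha\beta}).
\end{equation}
The operators $[L(x),L(y)]$ are derivations. The derivations of $\cA$ form the simple Lie algebra $\mathfrak f_4$ of its automorphism group.

\medskip\noindent{\bf The other cones.}
Every simple Euclidean Jordan algebra other than $\cA$ has an injective Jordan homomorphism $\pi$ into real symmetric matrices. The form $\Tr(\pi(x)\pi(y))$ is associative, so it is a positive multiple of $\la x,y\ra$ \cite[Proposition III.4.1]{FK}. Rescaling and taking direct sums gives the following fact:
\begin{equation}\label{embed}
\text{if $\cK$ has no exceptional summand, some linear isometry maps $\cK$ into a PSD cone.}
\end{equation}

\medskip\noindent{\bf Measurements and states.}
A \emph{measurement} is a finite family of elements of $\cK$ with sum $e$. It is \emph{sharp} if its members are orthogonal idempotents. For $\rho\in\cK$ with $\tr\rho=1$, set
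\[
\omega_\rho(x,y)=\la x,P(\rho^{1/2})y\ra .
\]
For matrices this is $\Tr(x\rho^{1/2}y\rho^{1/2})$, which up to a transpose is the pure state with reduced density matrix $\rho$. The $\cK$-correlations are exactly the tables
\begin{equation}\label{normal}
p(ij|st)=\omega_\rho(a_{si},b_{tj}),\qquad (a_{si})_i \text{ and } (b_{tj})_j \text{ measurements}.
\end{equation}
Indeed, \eqref{normal} is a balanced factorization. Conversely, start from \eqref{balanced} and let $a=\sum_i a_{si}$. Apply $P(a^{-1/2})$ to the first family and $P(a^{1/2})$ to the second. Let $\rho$ be the common sum of the new second family, and apply $P(\rho^{-1/2})$ to that family. Then $p$ is given by $\omega_\rho$, and the two families sum to the supports of $a$ and $\rho$. Adding the complementary idempotent to the first outcome of each measurement changes no probability.

\medskip\noindent{\bf Sets of correlations.}
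Let $\cQ$ be the set of correlations obtained by local measurements on finite-dimensional bipartite quantum states. Level $k$ of the NPA hierarchy \cite{NPA} is defined using noncommutative polynomials in Hermitian symbols $A_{si},B_{tj}$ and the relations
\[
A_{si}A_{si'}-\delta_{ii'}A_{si},\quad \textstyle\sum_iA_{si}-1,\quad B_{tj}B_{tj'}-\delta_{jj'}B_{tj},\quad \sum_jB_{tj}-1,\quad A_{si}B_{tj}-B_{tj}A_{si}.
\]
A correlation $p$ lies in $\cQ_k$ if some Hermitian linear functional $\Lambda$ on the polynomials of degree at most $2k$ satisfies the following conditions:
\begin{itemize}
\item $\Lambda(1)=1$ and $\Lambda(A_{si}B_{tj})=p(ij|st)$;
\item $\Lambda(q^*q)\ge0$ whenever $\deg q\le k$;
\item $\Lambda(wrw')=0$ for every relation $r$ and all words $w,w'$ with $\deg(wrw')\le 2k$.
\end{itemize}

A correlation is \emph{almost quantum} \cite{NGHA} if there are a unit vector $\psi$ and projective measurements $(A_{si})_i$, $(B_{tj})_j$ on one Hilbert space such that
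\begin{equation}\label{aq}
A_{si}B_{tj}\psi=B_{tj}A_{si}\psi,\qquad p(ij|st)=\la A_{si}\psi,B_{tj}\psi\ra .
\end{equation}
In that case also $p(ij|st)=\|A_{si}B_{tj}\psi\|^2$. The set $\AQ$ of these correlations and the sets $\cQ_k$ are compact and convex, and
\[
\cQ\subseteq\cdots\subseteq\cQ_3\subseteq\cQ_2\subseteq\AQ\subseteq\cQ_1 .
\]
Every $\cQ_k$ also contains all correlations of commuting-operator strategies, in finite or infinite dimension. Finally, a matrix is \emph{completely positive semidefinite} if it is the Gram matrix of PSD matrices of some size \cite{LP}.

\section{Deriving the Associator Inequality}

If the elements of $\cA$ were operators and $\chi$ were a vector, we could form the vectors $v(x,y)=xy\chi$. In this section we show that a few of the identities satisfied by such vectors already restrict their norms.

Let $\Sigma=\{1,\uj,\ul,\uj\ul\}$. For $\alpha,\gamma\in\Sigma$, define the sign $h_{\alpha\gamma}$ by
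\[
\gamma(\ui\alpha)=h_{\alpha\gamma}\,(\gamma\ui)\alpha .
\]
The units $\gamma,\ui,\alpha$ lie in a quaternion subalgebra exactly when $\alpha=1$, $\gamma=1$ or $\alpha=\gamma$. Hence
\begin{equation}\label{hadamard}
H=(h_{\alpha\gamma})=\begin{pmatrix}1&1&1&1\\1&1&-1&-1\\1&-1&1&-1\\1&-1&-1&1\end{pmatrix}.
\end{equation}
This is a Hadamard matrix, with operator norm $2$. An associative product would give the all-ones matrix, with norm $4$.

Put $\beta_{\alpha\gamma}=\overline{\gamma(\ui\alpha)}$. Using associativity for two octonions at a time, we get
\begin{equation}\label{products}
\overline{\beta_{\alpha\gamma}\gamma}=\bar\gamma\bigl(\gamma(\ui\alpha)\bigr)=\ui\alpha,\qquad
\overline{\alpha\beta_{\alpha\gamma}}=\bigl(\gamma(\ui\alpha)\bigr)\bar\alpha=h_{\alpha\gamma}\,\gamma\ui .
\end{equation}
The \emph{test set} $\cT\subset\cA$ consists of the following $96$ elements:
\begin{enumerate}
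\item the $24$ elements $X(u),Y(u),Z(u)$, where $u$ is a unit;
\item the $8$ elements $X\bigl((\alpha+\ui\alpha)/\sqrt2\bigr)$ and $Z\bigl((\gamma+\gamma\ui)/\sqrt2\bigr)$, where $\alpha,\gamma\in\Sigma$;
\item the $64$ elements $\epsilon_1X(\alpha)+\epsilon_2Y(\beta_{\alpha\gamma})+\epsilon_3Z(\gamma)$, where $\alpha,\gamma\in\Sigma$ and the $\epsilon_k$ are signs with product $1$.
\end{enumerate}

\begin{lemma}[Associator inequality]\label{lem:key}
Let $v$ be a real-bilinear map from $\cA\times\cA$ to a Hilbert space, and let $\theta_1,\theta_2,\theta_3\ge0$. Assume that
\begin{align}
&v(x,x)=v(x^2,e),\quad v(x,e)=v(e,x),\quad v(x,x^2)=v(x^2,x) &&\text{for all } x\in\cT,\label{ident}\\
&\|v(x,x')\|^2=\theta_k+\theta_l &&\text{for all } x,x'\in\cT \text{ in the block } \{k,l\}.\label{norms}
\end{align}
Then $4\theta_1^2\le(\theta_1+\theta_2)(\theta_1+\theta_3)$.
\end{lemma}

\begin{proof}
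Let $\kappa(x,y)=\frac12\bigl(v(x,y)-v(y,x)\bigr)$. For $\alpha,\gamma\in\Sigma$, set
\[
\xi_\alpha=\kappa\bigl(X(\alpha),X(\ui\alpha)\bigr),\qquad
\eta_{\alpha\gamma}=\kappa\bigl(Y(\beta_{\alpha\gamma}),Y(\overline{\gamma\alpha})\bigr),\qquad
\zeta_\gamma=\kappa\bigl(Z(\gamma),Z(\gamma\ui)\bigr).
\]
All six arguments belong to $\cT$ up to sign. By \eqref{norms} and the triangle inequality, $\|\eta_{\alpha\gamma}\|^2\le\theta_2+\theta_3$.

The elements $x=X(\alpha)$, $x'=X(\ui\alpha)$ and $x''=(x+x')/\sqrt2$ have the same square. By \eqref{ident}, $v(x,x)=v(x',x')=v(x'',x'')$. Expanding the last term gives $v(x,x')=-v(x',x)$, so $\xi_\alpha=v(x,x')$. The same argument applies to $\zeta_\gamma$. Therefore
\[
\|\xi_\alpha\|^2=\theta_1+\theta_2,\qquad \|\zeta_\gamma\|^2=\theta_1+\theta_3 .
\]

Next let $x=\epsilon_1X(\alpha)+\epsilon_2Y(\beta_{\alpha\gamma})+\epsilon_3Z(\gamma)\in\cT$. Since $\epsilon_1\epsilon_2\epsilon_3=1$, equations \eqref{square} and \eqref{products} give
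\[
x^2-2e=\epsilon_1X(\ui\alpha)+\epsilon_2Y(\overline{\gamma\alpha})+\epsilon_3h_{\alpha\gamma}Z(\gamma\ui).
\]
By \eqref{ident}, $\kappa(x,x^2-2e)=0$. Average this equation over the four choices of signs. The products $\epsilon_k\epsilon_l$ with $k\ne l$ average to zero, and we are left with
\[
\xi_\alpha+\eta_{\alpha\gamma}+h_{\alpha\gamma}\zeta_\gamma=0 .
\]
Thus $\|\xi_\alpha+h_{\alpha\gamma}\zeta_\gamma\|^2\le\theta_2+\theta_3$, which is the same as $-h_{\alpha\gamma}\operatorname{Re}\la\xi_\alpha,\zeta_\gamma\ra\ge\theta_1$. Summing over the sixteen pairs, we obtain
\[
16\,\theta_1\le\|H\|\Bigl(\sum_\alpha\|\xi_\alpha\|^2\Bigr)^{1/2}\Bigl(\sum_\gamma\|\zeta_\gamma\|^2\Bigr)^{1/2}=8\sqrt{(\theta_1+\theta_2)(\theta_1+\theta_3)}.\qedhere
\]
\end{proof}

\section{Locating Symmetric-Cone Correlations in the Hierarchy}

\subsection{Beyond the almost quantum set}

Let $\rho\in\cA_+$ be invertible with trace one. After applying an automorphism of $\cA$, we may assume that $\rho=\sum_k\rho_kE_k$ with $0<\rho_1\le\rho_2\le\rho_3$. Write $\theta=\rho^{-1}=\sum_k\theta_kE_k$. For a primitive idempotent $c$, the element $P(\theta^{1/2})c$ spans an extreme ray and has trace $\la\theta,c\ra$. So $\hat c=P(\theta^{1/2})c/\la\theta,c\ra$ is a primitive idempotent, and
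\begin{equation}\label{steer}
\omega_\rho(x,\hat c)=\la x,c\ra/\la\theta,c\ra\qquad\text{for all } x\in\cA .
\end{equation}
Thus the outcome $\hat c$ for Bob leaves Alice in the state $c$. This use of a partially entangled state to create vanishing probabilities goes back to Hardy \cite{Hardy}.

Alice has $97$ measurements $(c_{s1},c_{s2},c_{s3})$. For $s=0$ she measures the frame $(E_1,E_2,E_3)$, and for $s\in\cT$ she measures a spectral frame of $s$. Bob has $292$ measurements: the frame $(E_1,E_2,E_3)$, and the binary measurement $(\hat c_{si},e-\hat c_{si})$ for each pair $(s,i)$. All of these measurements are sharp. Let $p_\rho$ be the correlation that they give on $\omega_\rho$.

\begin{theorem}\label{thm:main}
If $\rho\in\cA_+$ is invertible with trace one and $\rho\ne e/3$, then the $\cA_+$-correlation $p_\rho$ is not almost quantum.
\end{theorem}

\begin{proof}
Suppose that $p_\rho$ has a model \eqref{aq}. In Lemma~\ref{lem:chi} below we construct a vector $\chi$ such that
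\begin{align}
&\|A_{si}A_{s'i'}\chi\|^2=\la\theta,c_{s'i'}\ra\,\la c_{si},c_{s'i'}\ra\quad\text{for all } s,i,s',i',\label{chi1}\\
&\textstyle\sum_{s,i}\lambda_{si}c_{si}=0\ \text{ implies that }\ \sum_{s,i}\lambda_{si}A_{si}\ \text{ annihilates $\chi$ and every } A_{s'i'}\chi .\label{chi2}
\end{align}
We first finish the proof using these two properties.

The $c_{si}$ span $\cA$, because their span contains the $E_k$ and the first $24$ elements of $\cT$. For $x=\sum\lambda_{si}c_{si}$ and $y=\sum\mu_{si}c_{si}$, define
\[
v(x,y)=\Bigl(\sum\lambda_{si}A_{si}\Bigr)\Bigl(\sum\mu_{si}A_{si}\Bigr)\chi .
\]
By \eqref{chi2} this does not depend on the chosen expansions, so $v$ is bilinear. For $x\in\cT$, we may expand $e$, $x$ and $x^2$ in the spectral frame of $x$. The resulting operators have the form $I$, $O_x$ and $O_x^2$. This proves \eqref{ident}.

Now let $x,x'\in\cT$ lie in the block $\{1,2\}$. The spectral frame of $x'$ consists of $c_\pm=(E_1+E_2\pm x')/2$ and $E_3$, with eigenvalues $\pm1$ and $0$. Let $A_\pm$ be Alice's projections for the outcomes $c_\pm$ of this measurement. By \eqref{chi1}, the vector $O_{x'}\chi=A_+\chi-A_-\chi$ has squared norm $\la\theta,c_++c_-\ra=\theta_1+\theta_2$. Again by \eqref{chi1}, it is annihilated by the projection for the outcome $E_3$ of the measurement $x$. On the kernel of that projection, $O_x$ is an isometry. Hence $\|v(x,x')\|^2=\theta_1+\theta_2$. The other blocks are treated in the same way, so \eqref{norms} holds.

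Lemma~\ref{lem:key} now gives $4\theta_1^2\le(\theta_1+\theta_2)(\theta_1+\theta_3)$. This is impossible, since $\theta_1\ge\theta_2$ and $\theta_1>\theta_3$.
\end{proof}

It remains to construct $\chi$.

\begin{lemma}\label{lem:chi}
In every almost quantum model of $p_\rho$, some vector $\chi$ satisfies \eqref{chi1} and \eqref{chi2}.
\end{lemma}

\begin{proof}
Let $B_1,B_2,B_3$ be Bob's projections for the diagonal frame, and let $\hat B_{si}$ be his projection for the outcome $\hat c_{si}$. Define
\[
G=\sum_k\theta_kB_k,\qquad \chi=G\psi,\qquad u_{si}=\la\theta,c_{si}\ra\,\hat B_{si}\psi .
\]
The operator $G$ is positive definite, and $\|\chi\|^2=\sum_k\theta_k^2\rho_k=\tr\theta$. By \eqref{aq} and \eqref{steer},
\begin{equation}\label{two}
\la A_{si}\psi,u_{s'i'}\ra=\la c_{si},c_{s'i'}\ra,\qquad
\|A_{si}u_{s'i'}\|^2=\la\theta,c_{s'i'}\ra\,\la c_{si},c_{s'i'}\ra .
\end{equation}

We claim that $A_{si}\chi=u_{si}$. Taking $s'=s$ in \eqref{two} shows that $u_{si}$ lies in the range of $A_{si}$ and has squared norm $\la\theta,c_{si}\ra$. So $u_s=\sum_iu_{si}$ is an orthogonal sum, and $\|u_s\|^2=\tr\theta$. Since $\omega_\rho(E_k,E_l)=0$ for $k\ne l$, we have $A_{0k}\psi=A_{0k}B_k\psi=B_k\psi$. Therefore $\chi=\sum_k\theta_kA_{0k}\psi$, and \eqref{two} gives
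\[
\la\chi,u_s\ra=\sum_{k,i}\theta_k\la E_k,c_{si}\ra=\tr\theta .
\]
It follows that $\|\chi-u_s\|^2=0$. Applying $A_{si}$ to $\chi=u_s$ proves the claim. Now \eqref{chi1} is the second equation in \eqref{two}.

By \eqref{aq}, $GA_{si}\psi=A_{si}G\psi=u_{si}$. The first equation in \eqref{two} becomes
\[
\la A_{si}\psi,GA_{s'i'}\psi\ra=\la c_{si},c_{s'i'}\ra .
\]
Suppose that $\sum\lambda_{si}c_{si}=0$, and put $\Delta=\sum\lambda_{si}A_{si}$. Then $\la\Delta\psi,G\Delta\psi\ra=0$, so $\Delta\psi=0$. For each of Bob's projections $B$, it follows that $\Delta B\psi=B\Delta\psi=0$. The vectors $\chi$ and $u_{s'i'}$ are linear combinations of vectors of the form $B\psi$, which proves \eqref{chi2}.
\end{proof}

\paragraph{A smaller instance.}
Restrict to $\alpha\in\{1,\uj\}$ and $\gamma\in\{1,\ul\}$, keep only the $36$ test elements that the proof then uses, and define $v$ on the span of Alice's $37$ frames. The matrix $H$ becomes the CHSH sign matrix, of norm $\sqrt2$, and the same argument gives $2\theta_1^2\le(\theta_1+\theta_2)(\theta_1+\theta_3)$. This fails for $\rho=\operatorname{diag}(1,3,3)/7$.

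\paragraph{The exclusivity principle.}
This principle requires that pairwise exclusive events have total probability at most one. Call two events $k=(s,i,t,j)$ and $k'$ \emph{exclusive} if they assign different outcomes to a common measurement, and write $p_k=p_\rho(ij|st)$. The next statement follows from Theorem~\ref{thm:main} by a known argument \cite{AFLS,Yan}, which we include.

\begin{corollary}\label{cor:excl}
For $\rho$ as in Theorem~\ref{thm:main}, there are real unit vectors $z$ and $z_k$ such that $z_k\perp z_{k'}$ whenever $k\ne k'$ are not exclusive, and $\sum_kp_k\la z,z_k\ra^2>1$.
\end{corollary}

Thus, if an independent quantum system is prepared in the state $z$, the joint events ``$k$ occurs and $z_k$ is found'' are pairwise exclusive, and their probabilities sum to more than one.

\begin{proof}
Otherwise $(p_k)$ lies in the theta body of the exclusivity graph. By \cite[Section 9.3]{GLS}, there are then a unit vector $\psi$ and vectors $v_k$ with $\la\psi,v_k\ra=\|v_k\|^2=p_k$, such that exclusive events have orthogonal vectors. For fixed $s,t$, the sum $\sum_{i,j}v_{sitj}$ has norm one and inner product one with $\psi$, so it equals $\psi$. Let $A_{si}$ project onto the span of the $v_{sitj}$ over all $t,j$, and define $B_{tj}$ similarly. In each measurement, assign the remaining orthogonal complement to the first outcome. Then $A_{si}B_{tj}\psi=v_{sitj}=B_{tj}A_{si}\psi$, which contradicts Theorem~\ref{thm:main}.
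\end{proof}

\subsection{Upper bounds}

The next theorem shows that neither assumption on $\rho$ in Theorem~\ref{thm:main} can be dropped, and that $\AQ$ cannot be replaced by $\cQ_1$. Part (i) extends an argument of \cite{JGBB}, and part (ii) is essentially that of \cite{BBBEW,KOSW}.

\begin{theorem}\label{thm:upper}
Let $\cK$ be a symmetric cone.
\begin{enumerate}
\item[(i)] Every $\cK$-correlation lies in $\cQ_1$.
\item[(ii)] If $\cK$ has no exceptional summand, every $\cK$-correlation is quantum. If $\cK=\cA_+$ and $\rho$ is singular, every correlation of $\omega_\rho$ is quantum.
\item[(iii)] If $\cK=\cA_+$ and $\rho=e/3$, every correlation obtained from sharp measurements on $\omega_\rho$ lies in $\cQ_2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Write $p$ as in \eqref{normal}. For spectral decompositions $x=\sum\lambda_kc_k$ and $y=\sum\mu_ld_l$, we have
\[
\la\rho,x^2\ra+2\omega_\rho(x,y)+\la\rho,y^2\ra=\sum_{k,l}\omega_\rho(c_k,d_l)(\lambda_k+\mu_l)^2\ge0 .
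\]
So the left side defines a semi-inner product on pairs $(x,y)$, in which $(e,0)$ and $(0,e)$ represent the same unit vector $\psi$. For a measurement $(a_i)$ and $x=\sum\lambda_ia_i$,
\[
\sum_i\lambda_i^2a_i-x^2=\sum_iP(\lambda_ie-x)a_i\in\cK .
\]
Hence the matrix with entries $\delta_{ii'}\la\rho,a_i\ra-\la\rho,a_i\circ a_{i'}\ra$ is PSD. Its row sums vanish, so it is the Gram matrix of vectors $n_i$ with $\sum_in_i=0$. Choose such vectors for every measurement of each party, in mutually orthogonal spaces. Assign $\psi$ to the symbol $1$, the vector $(a_{si},0)\oplus n_{si}$ to $A_{si}$, and the vector $(0,b_{tj})\oplus n'_{tj}$ to $B_{tj}$. Their inner products define a level-one functional for $p$.

(ii) The map in \eqref{embed} is a linear isometry, so it turns a balanced factorization over $\cK$ into one over a PSD cone. Now let $\rho\in\cA_+$ be singular, with support $g$. Then $P(g)a_{si}$ and $P(\rho^{1/2})b_{tj}$ form a balanced factorization in $P(g)\cA$. This algebra has rank at most two, so it has no exceptional summand.

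(iii) Define
\[
T(x_1,x_2,x_3,x_4)=\la x_1\circ x_2,x_3\circ x_4\ra+\la x_2\circ x_3,x_4\circ x_1\ra-\la x_1\circ x_3,x_2\circ x_4\ra .
\]
For complex matrices this would be $\operatorname{Re}\Tr(x_1x_2x_3x_4)$. The form $T$ is invariant under cyclic shifts and under reversal, and $T(x,y,z,e)=\la x\circ y,z\ra$ is symmetric in $x,y,z$. Take a word $w$ of length at most four. Let $a_1,\dots,a_m$ be the idempotents of its Alice letters, in order, and let $b_1,\dots,b_n$ be those of its Bob letters. Set
\[
\Lambda(w)=\tfrac13T(a_1,\dots,a_m,b_n,\dots,b_1,e,\dots,e).
\]
Then $\Lambda(1)=1$, and $\Lambda$ reproduces the correlation $\frac13\la a,b\ra$. The commutation and sum relations hold by construction. If $c,c'$ belong to one sharp measurement, then $L(c)$ and $L(c')$ commute, so $T(c,c',x,y)=T(c\circ c',e,x,y)$. Together with cyclic invariance, this gives the remaining relations.

To a word $w$ of length at most two, attach the sequence $(a_1,\dots,a_m,b_n,\dots,b_1)$, padded with $e$ to a pair $(x,y)$. If $w'$ has the pair $(x',y')$, then
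\begin{equation}\label{moment}
3\Lambda(w^*w')=T(y,x,x',y')=\la x\circ y,x'\circ y'\ra+\la[L(y),L(x)]x',y'\ra .
\end{equation}
The first term is a PSD kernel. It remains to show the same for the second.

Identify $x\wedge y$ with the skew operator $z\mapsto\la x,z\ra y-\la y,z\ra x$. Use the inner product $\frac12\Tr(D^{\sf T}D')$ on skew operators, so that $\la D,x\wedge y\ra=\la Dx,y\ra$. The linear map $R(x\wedge y)=[L(y),L(x)]$ satisfies
\[
\la R(x\wedge y),x'\wedge y'\ra=\la x\circ x',y\circ y'\ra-\la y\circ x',x\circ y'\ra ,
\]
so it is self-adjoint. Its range lies in $\mathfrak f_4$, and it commutes with the automorphism group of $\cA$. This group acts irreducibly on $\mathfrak f_4$. Hence $R$ is a scalar multiple of the orthogonal projection onto $\mathfrak f_4$. For $x=x'=E_1-E_2$ and $y=y'=X(1)$ the last display equals $2$, so the scalar is positive. The second term of \eqref{moment} is therefore a PSD kernel.
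\end{proof}

\section{A Game and a Gram Matrix}

We turn to $\rho=e/3$. Here the separation takes an all-or-nothing form. We use a configuration found by Cohen \cite{Cohen}, a set $\cH$ of $819$ primitive idempotents of $\cA$ with the following properties.
\begin{enumerate}
\item[(H1)] Distinct members have inner product $0$, $\frac14$ or $\frac12$. Orthogonality is the collinearity relation of a generalized hexagon of order $(2,8)$. Thus $\cH$ contains $2457$ Jordan frames, called \emph{lines}. Each point lies on nine lines, and each orthogonal pair lies on one.
\item[(H2)] The set $\cH$ is a $5$-design \cite{CK,Hoggar}. That is, every polynomial on $\cA$ of degree at most five has the same average over $\cH$ as over all primitive idempotents with their invariant measure.
\item[(H3)] The orthogonality graph has the eigenvalue $-9$ with multiplicity $26$ \cite[Section 6.5]{BCN}.
\end{enumerate}

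In the \emph{hexagon game}, Alice and Bob receive independent uniformly random lines. Each answers with a point of the line received, and they lose exactly when their answers are orthogonal. This is the usual type of game attached to a Kochen--Specker set; see \cite{CHTW}.

\begin{theorem}\label{thm:game}
The $\cA_+$-correlation $p(cc'|st)=\frac13\la c,c'\ra$, for lines $s,t$ and points $c\in s$, $c'\in t$, wins the hexagon game with probability one. There is a $\delta>0$ such that every correlation in $\cQ_3$, and hence every quantum or commuting-operator strategy, wins with probability at most $1-\delta$.
\end{theorem}

\begin{proof}
The first statement is immediate. Since $\cQ_3$ is compact, it is enough to rule out a level-three functional $\Lambda$ that wins with probability one. Suppose that one exists.

Give the polynomials of degree at most three the seminorm $\|q\|=\Lambda(q^*q)^{1/2}$, and write $q\equiv q'$ when $\|q-q'\|=0$. Lemma~\ref{lem:null} below shows that, for a polynomial $q\equiv0$ and words $w,w'$, all in Alice's symbols,
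\begin{equation}\label{ideal}
\Lambda(wqw')=0\ \text{ if }\deg(wqw')\le6,\qquad wqw'\equiv0\ \text{ if }\deg(wqw')\le3 .
\end{equation}
Lemma~\ref{lem:phi} gives a linear map $\phi$ from $\cA$ to the Hermitian polynomials of degree at most one in Alice's symbols, with
\begin{equation}\label{hom}
\phi(e)\equiv1,\qquad \phi(x)^2\equiv\phi(x^2)\quad\text{for all }x\in\cA .
\end{equation}
Polarizing \eqref{hom} and using \eqref{ideal}, we obtain
\begin{equation}\label{triple}
\phi(x)\phi(y)\phi(x)\equiv\phi(P(x)y),\qquad \phi(x)\phi(x^2)\equiv\phi(x)^3\equiv\phi(x^2)\phi(x).
\end{equation}

The numbers $\Lambda(\phi(E_k))$ sum to one. After composing $\phi$ with a permutation of the coordinates, we may assume that $\theta_1=\Lambda(\phi(E_1))>0$. Let $v(x,y)$ be the class of $\phi(x)\phi(y)\phi(E_1)$ modulo $\equiv$. Each identity in \eqref{ident} is obtained by multiplying a polynomial $q\equiv0$ of degree at most two by $\phi(E_1)$, so it holds by \eqref{ideal}.

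If $x,x'\in\cT$ lie in the block $\{k,l\}$, then $P(x')x^2=E_k+E_l$. Simplifying from the middle outwards with \eqref{ideal}, \eqref{hom} and \eqref{triple}, we get
\[
\|v(x,x')\|^2=\Lambda\bigl(\phi(E_1)\phi(x')\phi(x)^2\phi(x')\phi(E_1)\bigr)=\Lambda\bigl(\phi(P(E_1)(E_k+E_l))\bigr).
\]
This equals $\theta_1$ if $1\in\{k,l\}$, and zero otherwise. So \eqref{norms} holds with $\theta_2=\theta_3=0$. Lemma~\ref{lem:key} gives $4\theta_1^2\le\theta_1^2$, a contradiction.
\end{proof}

We now prove the two lemmas, for $\Lambda$ as in the preceding proof. The first is a truncated form of the fact that synchronous strategies come from traces \cite{PSSTW}.

\begin{lemma}\label{lem:null}
We have $A_{sc}\equiv A_{s'c}$ whenever $c\in s\cap s'$, and \eqref{ideal} holds.
\end{lemma}

\begin{proof}
If $\deg q\le2$ and $g$ is one of the symbols, then $\|gq\|^2+\|(1-g)q\|^2=\|q\|^2$. So $q\equiv0$ implies $wq\equiv0$ as long as $\deg(wq)\le3$. By Cauchy--Schwarz, it implies $\Lambda(wq)=0$ as long as $\deg(wq)\le6$.

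Let $c\in s\cap t$. Then $\|A_{sc}-B_{tc}\|^2$ is the probability that exactly one player answers $c$. In that event the answers are orthogonal, so $A_{sc}\equiv B_{tc}$. This proves the first claim. For a word $w$ of length at most five in Alice's symbols, it also gives
\[
\Lambda(wA_{sc})=\Lambda(wB_{sc})=\Lambda(B_{sc}w)=\Lambda(A_{sc}w),
\]
where the last step follows by taking adjoints. Thus $\Lambda$ is invariant under cyclic shifts of Alice's words of length at most six, and $\Lambda(wqw')=\Lambda(w'wq)=0$. This is the first half of \eqref{ideal}. Applying it to $(wqw')^*wqw'$ gives the second.
\end{proof}

\begin{lemma}\label{lem:phi}
There is a linear map $\phi$ as in \eqref{hom}.
\end{lemma}

\begin{proof}
Let $N$ be the line--point incidence matrix. By (H1), $N^{\sf T}N-9I$ is the adjacency matrix of the orthogonality graph, so $\dim\ker N=26$ by (H3). Hence the real functions on $\cH$ that have the same sum on every line form a space of dimension $27$. This space contains the functions $c\mapsto\la c,y\ra$ for $y\in\cA$. Such a function vanishes on $\cH$ only if $y=0$, by (H2) applied to its square. Since $\dim\cA=27$, every function with constant line sums is the restriction of a linear functional.

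By Lemma~\ref{lem:null}, the class of $A_{sc}$ modulo $\equiv$ depends only on $c$. On every line these classes sum to the class of $1$. Apply the previous paragraph to each coordinate of this vector-valued function, and choose representatives linearly. We obtain a linear map $\phi$ with $\phi(c)\equiv A_{sc}$ for $c\in s$, and with $\phi(e)\equiv1$.

The function $c\mapsto\|\phi(c)^2-\phi(c)\|^2$ is a nonnegative polynomial of degree at most four. It vanishes on $\cH$ by \eqref{ideal}, so by (H2) it vanishes at every primitive idempotent. For any Jordan frame $(c_1,c_2,c_3)$, it follows that
\[
\bigl(\phi(c_1)+\phi(c_2)\bigr)^2\equiv\bigl(1-\phi(c_3)\bigr)^2\equiv1-\phi(c_3)\equiv\phi(c_1)+\phi(c_2).
\]
Hence $\phi(c_1)\phi(c_2)+\phi(c_2)\phi(c_1)\equiv0$, and likewise for the other pairs. Expanding $x$ in a spectral frame now gives $\phi(x)^2\equiv\phi(x^2)$.
\end{proof}

\begin{corollary}\label{cor:gram}
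The $819\times819$ matrix $M=(\la c,c'\ra)_{c,c'\in\cH}$ is not a limit of completely positive semidefinite matrices.
\end{corollary}

\begin{proof}
Suppose that the Gram matrices of a sequence of families $(F_c)_{c\in\cH}$ of PSD matrices converge to $M$. For a line $s$, let $S_s=\sum_{c\in s}F_c$. Every line sums to $e$, so the Frobenius norms of the differences $S_s-S_t$ tend to zero. Fix a line $s_0$ and put $S=S_{s_0}+\sum_s|S_s-S_{s_0}|$. Each $S-S_s$ is PSD, and its Frobenius norm tends to zero.

For $c\in s$, set $F_{sc}=F_c$, and then add $S-S_s$ to one of these three matrices. The table $\Tr(F_{sc}F_{tc'})/\Tr(S^2)$ is a correlation with a balanced PSD factorization, so it is quantum. It converges to $\frac13\la c,c'\ra$, contradicting Theorem~\ref{thm:game}.
\end{proof}

Combining these results gives the characterization stated in the introduction.

\begin{theorem}\label{thm:dichotomy}
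For a symmetric cone $\cK$ with its trace inner product, the following are equivalent:
\begin{enumerate}
\item[(a)] $\cK$ has no exceptional summand;
\item[(b)] every $\cK$-correlation is quantum;
\item[(c)] every $\cK$-correlation is almost quantum;
\item[(d)] no $\cK$-correlation wins the hexagon game with probability one;
\item[(e)] every Gram matrix of elements of $\cK$ is completely positive semidefinite.
\end{enumerate}
\end{theorem}

\begin{proof}
Condition (a) implies (b) by Theorem~\ref{thm:upper}, and it implies (e) by \eqref{embed}. Condition (b) implies (c), and it implies (d) by Theorem~\ref{thm:game}. If (a) fails, then $\cK$ contains $\cA_+$ isometrically. In that case (b) and (c) fail by Theorem~\ref{thm:main}, (d) fails by Theorem~\ref{thm:game}, and (e) fails by Corollary~\ref{cor:gram}.
\end{proof}

\end{document}
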